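\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf\Large Posterior Contraction under the Gamma-IBP Prior\\ by Comparison of Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of minimax posterior contraction for the Gamma-Indian buffet process spike-and-slab prior of Zhong, Ma, Zhang and Liu.
The proof compares each support with two others and uses no tests, covering numbers or Poisson approximation.
The original theorem places no condition on the precision of the Laplace slab, and in that form it is false: we show that it fails for every fixed precision.
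We identify two conditions that are together necessary and sufficient for its conclusion.
The short proof therefore covers every case in which the theorem is true, with the original prior, hyperparameters, losses and radius.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Bayes factor, Change-point, Minimax optimal rate, Posterior contraction, Spike-and-slab}

\section{Introduction}

A signal with few change-points has a sparse vector of increments, so priors for sparse vectors are natural tools for detecting changes.
The non-segmental method of \cite{zhong} follows this idea.
It models the jump heights by a spike-and-slab prior whose weights come from an Indian buffet process (IBP) with a Gamma hyperprior.
Their main result, Theorem 1 of that paper, asserts that the posterior contracts at the minimax rate.
Its proof approximates the prior on the dimension by a negative binomial law and then invokes the recovery theorem of \cite{cv}, which rests on a testing argument.

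In this article we prove contraction directly from Bayes' formula.
One qualification is needed at the outset.
\textit{The theorem cannot be proved exactly as printed, because it is false without a condition on the slab.}
We prove its conclusion under two explicit assumptions, and we prove that the conclusion fails whenever either is violated.

\subsection{Shrinkage prior for the jump heights}\label{subsec:prior}

Let $p=n-1$ and let $\bm d\in\mathbb R^p$ be the vector of jump heights.
As in \citet[Section 2]{zhong}, both the likelihood and the sampling law are those of the Gaussian sequence model
\[
\bm y=\bm d+\bm\epsilon,\qquad \bm\epsilon\sim N(0,I_p).
\]
Our $\bm y$ is their $\bm y^*$.
Given a truncation number $L$, the prior draws $\xi_1,\ldots,\xi_L$ from $\{1,\ldots,p\}$ uniformly without replacement.
It sets $d_{\xi_\ell}=h_\ell$ and all other coordinates to zero, where, independently of the locations,
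\begin{equation}\label{prior}
\begin{gathered}
h_\ell|Z_\ell\sim(1-Z_\ell)\delta_0+Z_\ell\,\mathrm{Laplace}(0,\lambda),\qquad
Z_\ell|\eta_\ell\sim\mathrm{Bernoulli}(\eta_\ell),\\
\eta_\ell=\prod_{j\le\ell}p_j,\qquad p_j|\alpha\sim\mathrm{Beta}(\alpha,1),\qquad \alpha\sim\mathrm{Gamma}(a,b).
\end{gathered}
\end{equation}
The slab density is $g(x)=(\lambda/2)e^{-\lambda|x|}$, with a deterministic precision $\lambda>0$ that may depend on $n$.
The shape $a$ and the scale $b$ are
\begin{equation}\label{hyper}
a=c_1L^{-c_3},\qquad b=c_2L^{c_4},\qquad c_1,c_2>0,\quad c_3>c_4+1\ge2.
\end{equation}
Write $\pi$ for the prior law of the dimension $|\bm Z|=\sum_{\ell\le L}Z_\ell$.
By symmetry, each support of size $s\le L$ has prior probability $w_s=\pi(s)/\binom ps$.

\subsection{Comparison of supports}

Let $\phi$ be the standard normal density and $m=g*\phi$.
Define the Bayes factors
\[
B_i=m(y_i)/\phi(y_i),\qquad B_U=\prod_{i\in U}B_i .
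\]
The posterior probability that the support $S$ of $\bm d$ equals $U$ is proportional to $w_{|U|}B_U$.
Keeping only one term of the normalizing sum gives
\begin{equation}\label{compare}
\Pi(S=U|\bm y)\le\frac{w_{|U|}B_U}{w_{|A|}B_A}\qquad\text{for all sets $U,A$ of size at most $L$.}
\end{equation}
We use \eqref{compare} twice.
Taking $A$ to be the true support bounds the energy of the missed jumps.
Taking $A$ to be the part of $U$ that carries a true jump or a large error bounds the dimension.
The triangle inequality then gives contraction.

\subsection{Related work}

\subsubsection*{Proofs of posterior contraction}
The closest result is \citet[Theorem 2.2]{cv}.
It assumes a fixed slab and an exponentially decreasing prior on the dimension, and its proof combines a dimension bound with tests and coverings of the coordinate subspaces.
Our dimension bound adapts their count of supports by intersection with the true one.
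We enlarge the true support by the large errors, which allows $\pi$ not to decrease, and we replace the testing argument by the single display \eqref{missed}.

Proofs without tests are known for other priors.
\cite{csv} require $\pi(s)/\pi(s-1)$ to be polynomially small in $p$.
\cite{mw} and \cite{bn} center Gaussian slabs at the data, the former with a fractional likelihood.
None of these results covers \eqref{prior}--\eqref{hyper}.
Inequality \eqref{compare} itself is a standard device, used for example by \cite{bn} and \cite{mn}.

\subsubsection*{The role of the slab}
\cite{js} analyze the Bayes factor $m/\phi$ in detail, and our bounds \eqref{slab} and our use of the slab's tail mass are in the spirit of their work.
\cite{cm} discovered that a fixed Laplace slab gives a suboptimal posterior when the mixing weight is chosen by marginal maximum likelihood.
Their result suggested our negative one, which is a fully Bayesian counterpart with a different proof.
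Slabs that spread out as $n$ grows appear in \cite{nh}.
The stick-breaking form of the IBP is due to \cite{teh}.

Section \ref{sec:theory} states the results and Section \ref{sec:discussion} discusses their scope.
All proofs are in the Appendix.
The proof of contraction is Appendix \ref{app:one}, which does not depend on the later subsections.

\section{Asymptotic behavior of the posterior}\label{sec:theory}

We first state the contraction theorem and then show that its assumptions cannot be weakened.

\subsubsection*{Notation}
We suppress the index $n$ in $K_n$, $L_n$ and $\lambda_n$.
The true vector $\bm d_0$ has support $S_0$ and lies in $l_0[K]$, the class of vectors with at most $K$ non-zero entries.
For $q\in(0,2]$ let $d_q(\bm d,\bm d_0)=\sum_i|d_i-d_{0i}|^q$, and put
\[
\Delta_n(r)=\sup_{\bm d_0\in l_0[K]}E_{\bm d_0}\Pi\{\bm d:\ d_q(\bm d,\bm d_0)>Mr^qK^{1-q/2}\,|\,\bm y\}.
\]

\subsection{Posterior contraction}

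Theorem 1 of \cite{zhong} asserts that, for large $M$,
\begin{equation}\label{claim}
\Delta_n(r_n)\to0\qquad\text{whenever }r_n^2\ge K\log(L/K).
\end{equation}
It assumes \eqref{hyper} and only the first of the following conditions.
\begin{enumerate}
\item[] (\textbf{A1}) $L<p$, $K\to\infty$ and $K/L\to0$.
\item[] (\textbf{A2}) $\limsup_n\lambda^2\log(p/K)<\infty$.
\item[] (\textbf{A3}) $\limsup_n\log\{p/(\lambda K)\}/\log(L/K)<\infty$.
\end{enumerate}

\begin{theorem}[Minimax posterior contraction]\label{thm:main}
Consider the prior \eqref{prior}--\eqref{hyper} and let $q\in(0,2]$.
Under (A1) and (A2), for a sufficiently large constant $M$,
\[
\Delta_n(r_n)\to0\qquad\text{whenever }r_n^2\ge K\log\{p/(\lambda K)\}.
\]
If (A3) also holds, then \eqref{claim} holds for sufficiently large $M$.
\end{theorem}

Under (A1)--(A3), $\log(L/K)$ and $\log(p/K)$ have the same order.
The rate is then $K\log^{q/2}(p/K)$, the minimax rate of \cite{donoho}.
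For example, take $L=[n/D]$ with $D>1$ fixed, as \cite{zhong} suggest.
The choice $\lambda=\{\log(p/K)\}^{-1/2}$ is admissible for every $K$ allowed by (A1).
The choice $\lambda=(\log n)^{-1/2}$ does not use $K$, and is admissible whenever $K\le n/(\log n)^c$ for some constant $c>0$.
The proof is given in Appendix \ref{app:one}.

\subsection{Necessity of the assumptions}

\begin{theorem}[Failure outside the admissible range]\label{thm:converse}
Consider the prior \eqref{prior}--\eqref{hyper} under (A1).
If (A2) or (A3) fails, then for every $q\in(0,2]$ and every $M>0$,
\[
\limsup_n\Delta_n\big(\sqrt{K\log(L/K)}\big)=1 .
\]
In particular, \eqref{claim} is false for every fixed $\lambda$.
\end{theorem}

Hence \eqref{claim} holds \textit{if and only if} (A2) and (A3) hold.
The proof is in Appendix \ref{app:two}.
Remark \ref{rem:data} there shows that \eqref{claim} also fails for the data-dependent precision that \cite{zhong} use for model selection.

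The two assumptions correspond to two gaps in the original argument.
Proposition 1 of \cite{zhong} divides $\pi(s)$ by $\binom Ls$, although there are $\binom ps$ equally likely supports of size $s$.
Their Proposition 2 derives exponential decrease with the ratio $b/(b+1)$.
This ratio tends to one, whereas \cite{cv} need a constant below one.

A fixed slab can be kept if the hyperprior is changed instead.

\begin{corollary}[Fixed slabs]\label{cor:fixed}
Let $a$ be as in \eqref{hyper}, let $b\ge1$ be constant, and let the slab be a fixed Laplace or Cauchy density.
Under (A1), for $q\in(0,2]$ and sufficiently large $M$, $\Delta_n(r_n)\to0$ whenever $r_n^2\ge K\log(p/K)$.
\end{corollary}

This follows from the same argument as Theorem \ref{thm:main}; see Appendix \ref{app:cor}.

\section{Discussion}\label{sec:discussion}

Two features make the proof short.

i.) Given the support, the posterior coordinates stay within $O(1)$ of the data in mean square.
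Only the support needs to be analyzed, and \eqref{compare} reduces that analysis to expectations of products of independent variables.

ii.) A null Bayes factor has mean one, but after truncation its mean $\rho$ is smaller.
Under (A2), $\rho$ is bounded away from one, so the slab supplies the geometric penalty on spurious jumps that $\pi$ lacks.
Crude bounds on $\pi$ are then enough.

Our results concern the sequence model with independent errors, in which the original theorem is stated.
Differences of independent observations are correlated, and we make no claim about that model or about the other theorems of \cite{zhong}.

\newpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\renewcommand*{\thesection}{A.\arabic{section}}
\renewcommand*{\theHsection}{A.\arabic{section}}
\setcounter{section}{0}

\section{Proofs}

Throughout, $n$ is large, and $C$ is a constant that may change from line to line but depends on neither $n$ nor $\bm d_0$.
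We write $\Pr$ for prior probabilities and $P$ for the law of the data.
The symbols $\PP$ and $\EE$ refer to the joint law of $\bm y\sim N(\bm d_0,I_p)$ and $\bm d\sim\Pi(\cdot|\bm y)$.
The norm is Euclidean, and $\bm v_U$ is $\bm v$ with the entries outside $U$ set to zero.
Put
\[
\zeta=2\sqrt{\log(p/K)},\qquad \rho=\int_{-\zeta}^{\zeta}m(x)\,dx .
\]
The $B_i$ are independent, and for $i\notin S_0$ we have $EB_i=1$ and $E\{B_iI(|\epsilon_i|\le\zeta)\}=\rho$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:one}

We prove contraction for a general pair $(\pi,g)$, and then check the conditions for the Gamma-IBP prior.

\begin{proposition}[Contraction by comparison]\label{prop:general}
Let $K\le L\le p$, $K\to\infty$ and $K/p\to0$.
Let each support of size $s\le L$ have prior probability $\pi(s)/\binom ps>0$, where $\pi$ is a law on $\{0,\ldots,L\}$, and let the non-zero coordinates be independent with a positive density $g$.
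Suppose that, for constants $C_0\ge1$, $\theta>0$ and $\kappa<1$,
\begin{enumerate}
\item[(i)] $|\log g(x)-\log g(x')|\le C_0(1+|x-x'|)$ for all $x,x'$;
\item[(ii)] $\pi(k+j)\le C_0^{k+1}\theta^j\pi(k)$ for all $k,j\ge0$ with $k+j\le L$;
\item[(iii)] $\theta\rho\le\kappa$.
\end{enumerate}
Then, for $q\in(0,2]$ and sufficiently large $M$, $\Delta_n(r_n)\to0$ whenever
\[
r_n^2\ge K\log(p/K)+K|\log g(0)|+\log\{1/\pi(K)\}.
\]
\end{proposition}

\begin{proof}
Since $I(|\epsilon_i|>\zeta)\le(K/p)e^{\epsilon_i^2/4}$, Gaussian integration gives
\begin{equation}\label{noise}
\sum_iP(|\epsilon_i|>\zeta)\le2K,\qquad \sum_iE\{\epsilon_i^2I(|\epsilon_i|>\zeta)\}\le3K .
\end{equation}
By (i), $g(y+x)/g(y)$ lies between $e^{-C_0(1+|x|)}$ and $e^{C_0(1+|x|)}$. Hence, for all $y$,
\begin{equation}\label{slab}
m(y)\ge g(y)/C,\qquad \int x^2\phi(x)g(y+x)\,dx\le Cg(y).
\end{equation}

\textit{Step 1: the dimension.}
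Let $T=S_0\cup\{i:|\epsilon_i|>\zeta\}$, so that $E|T|\le3K$.
Fix $A\subset U$ with $|A|=k$ and $|U|=k+j\le L$.
By \eqref{compare} and independence,
\[
\PP(S=U,\ U\cap T=A)
\le\frac{w_{k+j}}{w_k}E\Big\{I(A\subset T)\prod_{i\in U\setminus A}B_iI(i\notin T)\Big\}
\le\frac{w_{k+j}}{w_k}P(A\subset T)\rho^j .
\]
Given $A$ and $j$, there are $\binom{p-k}j$ such sets $U$, and
\begin{equation}\label{count}
\binom{p-k}{j}\frac{w_{k+j}}{w_k}=\binom{k+j}{j}\frac{\pi(k+j)}{\pi(k)} .
\end{equation}
Fix $z>1$ with $z\kappa<1$ and put $H=C_0z/(1-z\kappa)$.
Using (ii), (iii) and the series $\sum_j\binom{k+j}jx^j=(1-x)^{-k-1}$ at $x=z\kappa$, we obtain
\[
\EE z^{|S|}\le\sum_AP(A\subset T)H^{|A|+1}=H\prod_i\{1+HP(i\in T)\}\le He^{3HK}.
\]
The inequalities of Jensen and Markov give $\EE|S|\le CK$ and $\PP(|S|>CK)\to0$.

\textit{Step 2: the missed jumps.}
Taking $A=S_0$ in \eqref{compare},
\begin{equation}\label{missed}
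\EE B_{S_0\setminus S}\le\sum_U\frac{w_{|U|}}{w_{|S_0|}}EB_{U\setminus S_0}=\frac1{w_{|S_0|}}
\le\Big(\frac{ep}K\Big)^K\frac{C^K}{\pi(K)},
\end{equation}
where the last inequality uses (ii) with $k=|S_0|$ and $k+j=K$.
By \eqref{slab} and (i),
\[
\log B_i\ge y_i^2/2-C_0|y_i|+\log g(0)-C\ge y_i^2/4-|\log g(0)|-C .
\]
Thus $\EE\exp(\|\bm y_{S_0\setminus S}\|^2/4)\le e^{Cr_n^2}$, and Markov's inequality gives $\PP(\|\bm y_{S_0\setminus S}\|^2>Cr_n^2)\to0$.

\textit{Step 3: the loss.}
Given $\bm y$ and $S$, for $i\in S$ the difference $d_i-y_i$ has density $\phi(x)g(y_i+x)/m(y_i)$.
Its second moment is at most $C$ by \eqref{slab}.
By Step 1 and \eqref{noise}, the variable
\[
V=\|(\bm d-\bm y)_S\|^2+\sum_i\epsilon_i^2I(|\epsilon_i|>\zeta)
\]
therefore has $\EE V\le CK=o(r_n^2)$.
The identity $\bm d-\bm d_0=(\bm d-\bm y)_S-\bm y_{S_0\setminus S}+\bm\epsilon_{S\cup S_0}$ gives
\[
\|\bm d-\bm d_0\|^2\le3\{V+\|\bm y_{S_0\setminus S}\|^2+(|S|+K)\zeta^2\}.
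\]
So, with $\PP$-probability tending to one uniformly in $\bm d_0$, both $\|\bm d-\bm d_0\|^2\le Cr_n^2$ and $|S\cup S_0|\le CK$.
On this event H\"older's inequality yields
\[
d_q(\bm d,\bm d_0)\le\|\bm d-\bm d_0\|^q\,|S\cup S_0|^{1-q/2}\le Cr_n^qK^{1-q/2}.\qedhere
\]
\end{proof}

\begin{remark}
If $\pi(s)\le\theta\pi(s-1)$ for all $s\ge1$ and a constant $\theta<1$, then (ii) and (iii) are automatic.
So Proposition \ref{prop:general} also proves \citet[Theorem 2.2]{cv} in the case of strict exponential decrease, without their moment conditions on the slab.
\end{remark}

\begin{lemma}[Prior on the dimension]\label{lem:dim}
Let $a$ be as in \eqref{hyper} and $1\le b\le c_2L^{c_4}$.
For large $L$ we have $\pi(0)\ge1/2$ and
\[
\Gamma(a)\pi(s)\ge\tfrac12e^{-4s}\quad(0\le s\le L),\qquad
\Gamma(a)\pi(s)\le2(s+1)\quad(1\le s\le L).
\]
\end{lemma}

\begin{proof}
With $f_s(\alpha)=\Pr(|\bm Z|=s\,|\,\alpha)$,
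\begin{equation}\label{mix}
\Gamma(a)\pi(s)=\int_0^\infty f_s(\alpha)\,(\alpha/b)^ae^{-\alpha/b}\,\frac{d\alpha}\alpha .
\end{equation}
Given $\alpha$, we have $E\log\eta_\ell=-\ell/\alpha$ and $\sum_{\ell\ge1}E\eta_\ell^j=\sum_{\ell\ge1}\{\alpha/(\alpha+j)\}^\ell=\alpha/j$.
In particular $E(|\bm Z|\,|\,\alpha)\le\alpha$, so $\pi(0)\ge1-ab\to1$.
As $\Gamma(a)\ge1$, this settles $s=0$.
Now let $s\ge1$.

\textit{Lower bound.}
Expanding the logarithm gives $-\sum_\ell E\log(1-\eta_\ell)\le\sum_j\alpha/j^2\le2\alpha$.
By Jensen's inequality, still given $\alpha$,
\[
f_s(\alpha)\ge E\prod_{\ell\le s}\eta_\ell\prod_{s<\ell\le L}(1-\eta_\ell)\ge e^{-s^2/\alpha-2\alpha}.
\]
This is at least $e^{-3s}$ on $[s/2,s]$.
That interval contributes at least $e^{-4s}(2b)^{-a}\log2$ to \eqref{mix}, and $(2b)^{-a}\to1$.

\textit{Upper bound.}
We have $f_s(\alpha)\le\alpha$ by Markov's inequality, and $x^ae^{-x}\le1$ since $a\le1$.
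If $|\bm Z|=s<L$, then one of $Z_1,\ldots,Z_{s+1}$ vanishes.
Since $1-\eta_\ell\le-\log\eta_\ell$, it follows that $f_s(\alpha)\le(s+1)^2/\alpha$.
So \eqref{mix} is at most $\int_0^\infty\min\{1,(s+1)^2/\alpha^2\}\,d\alpha=2(s+1)$.
For $s=L$, use $f_L(\alpha)\le\min(\alpha,1)$ and split the integral at $1$ and $b$.
This gives the bound $2+\log b\le2(L+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (A2), $\lambda\zeta\le C$. Thus $\lambda\to0$ and (i) holds.
A slab variable exceeds $\zeta$ in absolute value with probability $e^{-\lambda\zeta}$, and an independent error has the same sign with probability $1/2$.
Hence $\rho\le1-e^{-\lambda\zeta}/2$ is bounded away from one, and (iii) holds for some constant $\theta>1$.
For $j\ge1$, Lemma \ref{lem:dim} gives
\[
\pi(k+j)/\pi(k)\le4(k+j+1)e^{4k}\le C\theta^{k+j}e^{4k},
\]
which implies (ii).
Finally, $\Gamma(a)\le1/a$ and $L\le\binom pK\le(ep/K)^K$, so
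\begin{equation}\label{mass}
\log\{1/\pi(K)\}\le4K+\log(2/a)\le CK\log(p/K).
\end{equation}
Since $g(0)=\lambda/2$, Proposition \ref{prop:general} applies with squared radius $CK\log\{p/(\lambda K)\}$.
Under (A3) this is at most $CK\log(L/K)$.
Absorbing $C$ into $M$ proves both assertions.
\end{proof}

\subsection{Proof of Corollary \ref{cor:fixed}}\label{app:cor}

Extend \eqref{prior} to all $\ell\ge1$ and let $N=\sum_{\ell\ge1}Z_\ell\ge|\bm Z|$.
Given $\alpha$, the points $-\log\eta_\ell$ form a Poisson process of rate $\alpha$ on $(0,\infty)$, and $N$ counts a point $x$ with probability $e^{-x}$.
By Poisson thinning and a geometric sum,
\begin{equation}\label{poisson}
N|\alpha\sim\mathrm{Poisson}(\alpha),\qquad E(N-|\bm Z|\,|\,\alpha)=\alpha\{\alpha/(\alpha+1)\}^L .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Let $\theta=b/(b+1)$, now a constant below one. For $s\ge1$,
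\[
\Gamma(a)\Pr(N=s)=\frac{\Gamma(s+a)}{s!}\theta^s(1-\theta)^a\le\theta^s .
\]
So $\Gamma(a)\pi(s)\le\Gamma(a)\Pr(N\ge s)\le(b+1)\theta^s$.
With the lower bound of Lemma \ref{lem:dim}, this gives (ii), and \eqref{mass} still holds.
Condition (i) holds because $\log g$ is Lipschitz, and (iii) because $\rho\le1$.
Apply Proposition \ref{prop:general}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}\label{app:two}

We use \eqref{poisson} and one further lemma.
For $|S_0|=K$, let $R_j$ be the average of $B_U$ over all $U\subset S_0^c$ of size $j$.
Note that $ER_j=1$.

\begin{lemma}[Evidence for spurious jumps]\label{lem:evidence}
Assume (A1), and suppose that $u=\lambda\zeta\to\infty$ with $u=O\{\log(p/K)\}$.
Then $E\log R_j\ge-o(K)$ uniformly over $1\le j\le6Ku^3$.
\end{lemma}

\begin{proof}
For $i\notin S_0$ we have $B_i=\int e^{h\epsilon_i-h^2/2}g(h)\,dh$.
Let $\tilde B_i$ be the same integral with the slab conditioned on $|h|\le\tau=\zeta/4$. Then
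\[
B_i\ge(1-e^{-u/4})\tilde B_i,\qquad E\tilde B_i=1,\qquad E\tilde B_i^2\le e^{\tau^2},\qquad \tilde B_i\ge e^{-\tau^2/2}.
\]
The third bound holds because $E\tilde B_i^2$ is an average of $e^{hh'}$ over $|h|,|h'|\le\tau$, and the fourth because $g$ is symmetric.
Let $W$ be the mean of $k=\lfloor(p-K)/j\rfloor\ge p/(2j)$ independent copies of $\tilde B_i$.
From $\log W\ge1-1/W=(W-1)-(W-1)^2/W$ we get
\[
E\log W\ge-e^{3\tau^2/2}/k=-(p/K)^{3/8}/k .
\]
A uniform $j$-subset of $S_0^c$ can be drawn by choosing $j$ disjoint blocks of size $k$ uniformly, and then one uniform point in each block.
So $R_j$ is the average, over the choice of blocks, of the product of the $j$ block means of the $B_i$.
By Jensen's inequality,
\[
E\log R_j\ge j\log(1-e^{-u/4})+jE\log W\ge-K\{12u^3e^{-u/4}+72u^6(K/p)^{5/8}\}=-o(K).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Put
\[
\nu=\log(L/K),\qquad\bar\lambda=\min(1,2\lambda),\qquad t_n^2=\tfrac14\log\{p/(\bar\lambda L)\},
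\]
and write $\Delta_n=\Delta_n(\sqrt{K\nu})$.
The loss threshold in $\Delta_n$ is $MK\nu^{q/2}$.
If $t_n^2=O(\nu)$, then (A3) holds and $\zeta^2=O(\nu)$.
So, after passing to a subsequence, one of the three cases below occurs.
In each case $\bm d_0$ has exactly $K$ non-zero entries, all equal to some $t>0$.

\medskip
\textit{Case 1: $t_n^2/\nu\to\infty$ (jumps are missed).}
Take $t=t_n$.
The event $F=\{\|\bm y_{S_0}\|^2\le2Kt^2\}$ has probability tending to one.
Since $m\le\min\{\lambda/2,\phi(0)\}$, we have $B_i\le\bar\lambda e^{y_i^2/2}$.
Under the prior, $S$ contains a given set of size $k$ with probability at most $(L/p)^k$.
Using \eqref{compare} with $A=\emptyset$, and $EB_{U\setminus S_0}=1$,
\[
\PP(F,\ |S\cap S_0|\ge K/2)\le\frac{e^{Kt^2}\bar\lambda^{K/2}}{\pi(0)}\,2^K(L/p)^{K/2}\le2^{K+1}e^{-Kt^2}\to0 .
\]
So the loss is at least $Kt^q/2$ with probability tending to one, and $\Delta_n\to1$.

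\medskip
In the other two cases we first fix $n$ and $\bm\epsilon$ and let $t\to\infty$.
Then $B_i\to\infty$ for $i\in S_0$, and \eqref{compare} with $A=S_0$ gives
\begin{equation}\label{contain}
\Pi(S\supset S_0|\bm y)\to1\qquad(t\to\infty).
\end{equation}

\textit{Case 2: $\lambda^2/\nu\to\infty$ (jumps are shrunk).}
Given $\bm y$ and $S\supset S_0$, the differences $d_i-y_i$, $i\in S_0$, are independent with densities proportional to $\phi(x)e^{-\lambda(|y_i+x|-|y_i|)}$.
By dominated convergence their laws tend to $N(-\lambda,1)$ as $t\to\infty$.
Under $\PP$, the errors $d_i-t$, $i\in S_0$, thus tend in law to independent $N(-\lambda,2)$ variables.
Each of these is below $-\lambda$ with probability $1/2$.
For large $n$ we have $\lambda^q/3>M\nu^{q/2}$, so $\Delta_n\ge P\{\mathrm{Binomial}(K,1/2)\ge K/3\}\to1$.

\medskip
\textit{Case 3: $t_n^2+\lambda^2=O(\nu)$ and $u=\lambda\zeta\to\infty$ (spurious jumps appear).}
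Here $u=O(\nu)$, so Lemma \ref{lem:evidence} applies and $J=Ku^3=o(L)$.
Let $\mu_j$ be the law of a vector with independent slab entries on a uniform $j$-subset of $S_0^c$ and zeros elsewhere.
By \eqref{count}, given $S\supset S_0$, the posterior of $\bm v=\bm d_{S_0^c}$ is proportional to $e^{\langle\bm v,\bm\epsilon\rangle-\|\bm v\|^2/2}\mu(d\bm v)$, where
\[
\mu=\sum_{j=0}^{L-K}\beta_j\mu_j,\qquad\beta_j=\Gamma(a)\pi(K+j)\binom{K+j}j .
\]
Its normalizing constant is $R=\sum_j\beta_jR_j$.
Let $Q$ be its unnormalized mass on $\mathcal B=\{\sum_i|v_i|^q\le MK\zeta^q\}$, so that $EQ=\mu(\mathcal B)$.
Neither $Q$ nor $R$ depends on $t$.
Since $\nu\le\zeta^2$, \eqref{contain} gives $1-\Delta_n\le E(Q/R)$.

Consider the numerator first.
A slab variable $h$ has $|h|>1/\lambda$ with probability $1/e$, so $Ee^{-|h/\zeta|^q}\le1-e^{-1}(1-e^{-1/u^2})\le1-1/(6u^2)$.
Markov's inequality gives $\mu_j(\mathcal B)\le e^{MK}\{1-1/(6u^2)\}^j$.
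By Lemma \ref{lem:dim},
\[
EQ\le2e^{MK}\sum_{j\ge0}(K+j+1)\binom{K+j}j\Big(1-\frac1{6u^2}\Big)^j=2(K+1)e^{MK}(6u^2)^{K+2}.
\]

For the denominator, \eqref{poisson} and $J=o(L)$ show that $|\bm Z|/\alpha\to1$ in probability, uniformly over $\alpha\in[2J,4J]$.
Also $K=o(J)$, and $\Gamma(a)\Pr(2J\le\alpha\le4J)\to\log2$ because $J=o(b)$ and $b^a\to1$.
Hence $\Gamma(a)\sum_{J\le j\le6J}\pi(K+j)\ge1/2$.
For these $j$ we have $\binom{K+j}j\ge(j/K)^K\ge u^{3K}$. Therefore
\[
R\ge\tfrac12u^{3K}\bar R,
\]
where $\bar R$ is a convex combination of $\{R_j:J\le j\le6J\}$ with deterministic weights.
Lemma \ref{lem:evidence} and concavity give $E\log\bar R\ge-o(K)$.
Since $E(\log\bar R)^+\le E\bar R=1$, we get $E(\log\bar R)^-=o(K)$, and so $P(\bar R<e^{-K})\to0$.
As $Q\le R$,
\[
1-\Delta_n\le P(\bar R<e^{-K})+2e^Ku^{-3K}EQ\le o(1)+C^Ku^{4-K}\to0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:data}
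For model selection, \cite{zhong} plug in $\lambda=\delta/\sum_i|y_i|$ with $\delta>0$ fixed.
With this choice $\Delta_n(r)=1$ for every $r$, once $K\ge2$.
Indeed, take $\bm d_0=(t,t',0,\ldots,0)$ and let $t\to\infty$ with $n$, $t'$ and $\bm\epsilon$ fixed.
Then $B_2\le2\lambda e^{y_2^2/2}\to0$, and \eqref{compare} with $A=U\setminus\{2\}$ gives $\Pi(2\in S|\bm y)\to0$.
The loss is then at least $|t'|^q$, and $t'$ is arbitrary.
\end{remark}

\end{document}
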